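# Extra Inequalities Worsen the Worst Case of a Hybrid Projection Algorithm in Euclidean Spaces of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid projection algorithm of Qin, Cho and Kang shrinks its feasible set by a chain of three inequalities at each step. We compare it with the algorithm that keeps only the inequality between the two ends of the chain. We count the iterations needed to bring the residual below $\varepsilon$, in the worst case over the data allowed by their convergence theorem, starting at distance at most one from the solution set. In $\mathbb R^3$ the counts are $\varepsilon^{-4/3}$ for the chain and $\varepsilon^{-5/4}$ for the single inequality, up to logarithmic factors. In every $\mathbb R^d$ with $d\ge3$, the single inequality has a strictly smaller worst-case exponent.

**Key words:** Shrinking projection method; Iteration complexity; Quasi-nonexpansive mapping; Equilibrium problem.

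## 1 Introduction and Preliminaries

Let $C$ be a nonempty closed convex subset of the Euclidean space $\mathbb R^d$, with metric projection $P_C$. A mapping $T:C\to C$ is *quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\|Tx-p\|\le\|x-p\|$ for $x\in C$, $p\in F(T)$. It is *closed* if its graph is closed. A mapping $A:C\to\mathbb R^d$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. For such an $A$ and a bifunction $f:C\times C\to\mathbb R$, put
$$VI(C,A)=\{p\in C:\langle Ap,y-p\rangle\ge0\ \ \forall y\in C\},\qquad EP(f)=\{p\in C:f(p,y)\ge0\ \ \forall y\in C\}.$$
We always assume that $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. We also assume that $f$ is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second.

Takahashi, Takeuchi and Kubota [8] introduced the shrinking projection method, which adds one half-space at each step and projects the initial point onto the intersection. Zegeye and Shahzad [9] used a chain of inequalities that also involves an intermediate point of the step. Qin, Cho and Kang [6] extended this device to three problems in Banach spaces. In $\mathbb R^d$, their algorithm takes $x_0\in\mathbb R^d$, $C_1=C$ and
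$$\begin{cases}x_n=P_{C_n}x_0,\quad y_n=P_C(x_n-\lambda_nAx_n),\quad z_n=Ty_n,\\ u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-z_n\rangle\ge0\quad\forall y\in C,\end{cases}$$
together with
$$C_{n+1}=\{v\in C_n:\|v-u_n\|\le\|v-z_n\|\le\|v-y_n\|\le\|v-x_n\|\}.\tag{1.1}$$

**Theorem 1** ([6, Theorem 4], Euclidean case). *Let $T$ be closed and quasi-nonexpansive. Let $A$ be $\alpha$-inverse-strongly monotone, with $\|Ax\|\le\|Ax-Ap\|$ for $x\in C$, $p\in VI(C,A)$. Suppose that $\Omega=F(T)\cap EP(f)\cap VI(C,A)\neq\emptyset$, $\inf r_n>0$, $\inf\lambda_n>0$ and $\lambda_n\le\alpha/2$. Then $x_n\to P_\Omega x_0$.*

We call such data *admissible*. In an earlier algorithm [5], the same authors used the rule
$$C_{n+1}=\{v\in C_n:\|v-u_n\|\le\|v-x_n\|\}.\tag{1.2}$$
Points of $\Omega$ satisfy the whole chain in (1.1), so $\Omega\subset C_n$ under either rule. From the same $C_n$, rule (1.1) gives an outer approximation of $\Omega$ at least as tight as (1.2). This suggests the following question.

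*Do the extra inequalities in (1.1) make the algorithm faster?*

For $R\ge2$, let $M_d(R)$ be the largest $N$ such that, for some admissible data in $\mathbb R^d$ and some $\varepsilon>0$, rule (1.1) gives
$$\operatorname{dist}(x_0,\Omega)\le R\varepsilon,\qquad\|x_n-u_n\|\ge\varepsilon\quad(1\le n\le N).$$
Define $S_d(R)$ in the same way for rule (1.2), and put
$$\gamma_d=\limsup_{R\to\infty}\frac{\log M_d(R)}{\log R},\qquad\sigma_d=\limsup_{R\to\infty}\frac{\log S_d(R)}{\log R}.$$
The standard estimate $\sum\|x_{n+1}-x_n\|^2\le\operatorname{dist}(x_0,\Omega)^2$ bounds both counts by $O(R^2)$. See [1, Theorem 3.7] for a bound of this type for a related hybrid method. This estimate does not distinguish the two rules.

In this paper we show that the extra inequalities are harmful in the worst case. We prove that $\sigma_d<\gamma_d$ for all $d\ge3$, and that $\sigma_3=5/4$, against $\gamma_3=4/3$. The main work is in the upper bounds for (1.2), which use the Lagrange multipliers of the projections.

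Two ideas are borrowed. Measuring progress by integrals of support functions is familiar from self-contracted curves [3, 4]. The determinant argument in Lemma 7 is of the kind used for barycentric spanners [2] and for the eluder dimension [7].

Constants in $O(\cdot)$, and constants denoted by $K$, depend only on $d$. We write $X\lesssim Y$ if $X\le K(\log R)^KY$. A number is *dyadic* if it is an integer power of $2$.

**Definition 1.** A sequence $x_1,\dots,x_N$ is *nested, with radius $R$ and margin $D$*, if $\|x_n\|\le R$ and there are unit vectors $a_n$ such that
$$\langle x_n,x_m-x_n\rangle\ge0,\qquad\langle a_n,x_m-x_n\rangle\ge D\qquad(n<m).$$

Writing $\tau_n=\|x_n\|^2$, we then have
$$D^2\le\|x_m-x_n\|^2\le\tau_m-\tau_n\qquad(n<m).\tag{1.3}$$
Translate $x_0$ to $0$ and multiply by $2/\varepsilon$. The iterates counted by $M_d(R)$ or $S_d(R)$ then form a nested sequence with radius $2R$ and margin $1$.

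**Definition 2.** Affine functions $g_n(t)=\langle w_n,t\rangle+c_n$ on $\mathbb R^{d-2}$, $1\le n\le N$, form a *ladder* if there are $t_n\in[-1,1]^{d-2}$ with
$$g_m(t_n)\ge g_n(t_n)+1\qquad(n<m).$$
With $\xi_n=(w_n,c_n)$, the *size* of the ladder is
$$V(\xi_1,\dots,\xi_N)=\max_{n_1<\dots<n_r}\Big(\|\xi_{n_1}\|^2+\sum_{i<r}\|\xi_{n_{i+1}}-\xi_{n_i}\|^2\Big)^{1/2}.$$
We denote by $\Lambda_d(L)$ the largest length of a ladder of size at most $L$.

The size is a norm and does not increase on passing to a subsequence. A concatenation of $r$ sequences of size at most $L$ has size at most $2\sqrt r\,L$. Also $\Lambda_d(L)\le dL^2+1$, because consecutive $\xi_n$ are at least $1/\sqrt d$ apart.

The following lemmas are needed for the main results.

**Lemma 1.** *Let $d\ge2$ and $R\ge2$. Let $\{x_n\}$ be nested with margin $1$ and $R/2\le\|x_n\|\le R$. Apart from $O(R)$ indices, the indices fall into $O(\log R)$ classes with the following properties. On each class there are $X_n\in[-R,R]^{d-1}$, $\omega_n\in[1/(2\sqrt d),1]$ and linear maps $\pi_n:\mathbb R^d\to\mathbb R^{d-1}$ of norm at most $1$ such that $\|X_m-X_n\|=O(|\tau_m-\tau_n|^{1/2})$ and*
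$$\big|\langle e,x_m-x_n\rangle-\omega_m\langle\pi_ne,X_m-X_n\rangle\big|\le2\|e\|\,|\tau_m-\tau_n|/R\qquad(e\in\mathbb R^d).\tag{1.4}$$
*The vectors $b_n=\pi_na_n$ satisfy*
$$\langle b_n,X_m-X_n\rangle\ge1-4\sqrt d\,(\tau_m-\tau_n)/R\qquad(n<m).\tag{1.5}$$
*The class indexes a ladder of size $O(R)$ such that, for some $\vartheta_n\in[1,2)$ and all $m,n$ in the class,*
$$g_m(t_n)-g_n(t_n)=\vartheta_n\langle b_n,X_m-X_n\rangle+8\sqrt d\,(\tau_m-\tau_n)/R.\tag{1.6}$$
*Consequently, every nested sequence with radius $R$ and margin $1$ has length $\lesssim R+\Lambda_d(KR)$.*

*Proof.* Classify the $x_n$ by the position and sign of a coordinate of largest modulus. We may then write $x_n=\omega_n(X_n,R)$, with $X_n$ and $\omega_n$ in the stated ranges. Since $\|X_m-X_n\|=O(\|x_m-x_n\|)$, the first estimate follows from (1.3).

Write $e=\kappa x_n+b$ with $b\perp x_n$, and let $\pi_ne$ consist of the first $d-1$ coordinates of $b$. Then
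$$\langle b,x_m-x_n\rangle=\omega_m\langle\pi_ne,X_m-X_n\rangle.$$
Moreover $|\kappa|\le2\|e\|/R$, and $|\langle x_n,x_m-x_n\rangle|\le|\tau_m-\tau_n|$ by (1.3). This gives (1.4). The choice $e=a_n$ gives (1.5).

If $\|b_n\|_\infty\le1/(4dR)$, then (1.5) forces $\tau_m-\tau_n\ge R/(8\sqrt d)$ for all later $m$ in the class. There are $O(R)$ such indices. Classify the others by the dyadic $\theta\le1$ with $\theta/2<\|b_n\|_\infty\le\theta$, and by the position and sign of a largest coordinate of $b_n$. After a signed permutation of coordinates, $b_n=\|b_n\|_\infty(t_n,1)$. Put
$$\xi_n=\theta X_n+(0,\,8\sqrt d\,\tau_n/R),\qquad\vartheta_n=\theta/\|b_n\|_\infty.$$
Then (1.6) holds, and (1.5) shows that we have a ladder. Its size is $O(R)$, since $\|\xi_n\|=O(R)$ and $\|\xi_m-\xi_n\|^2=O(|\tau_m-\tau_n|)$.

For the last assertion, divide the sequence into dyadic shells. At most five terms have norm at most $2$. □

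**Lemma 2.** *$\Lambda_3(L)=O(L^{4/3})$ for $L\ge1$.*

*Proof.* Put $h_n=\min_{m\ge n}g_m$ on $[-2,2]$. For $n<N$, the concave function $h_{n+1}-g_n$ is at least $1$ at $t_n$. Let $J_n$ be the interval on which it is at least $1/2$. Integrating $h_{n+1}-h_n$ and summing gives $\sum|J_n|=O(L)$. We may therefore discard the indices with $|J_n|\ge1$. For each dyadic $\beta\le1$, there are $O(L/\beta)$ indices with $\beta/2<|J_n|\le\beta$. We show that there are also $O(L^2\beta^2)$ of them.

Let $m^-,m^+>n$ attain $h_{n+1}$ immediately to the left and to the right of $J_n$. By concavity, the slopes of $g_{m^\pm}-g_n$ have modulus at least $1/(2\beta)$. Fix a dyadic $\rho$ and consider those $n$ for which the smaller modulus lies in $[\rho,2\rho)$. Then $1/(4\beta)\le\rho\le L$ and
$$\min(g_{m^-},g_{m^+})-g_n\le\begin{cases}\frac12+2\beta\rho&\text{on }J_n,\\ \frac12-\rho\operatorname{dist}(\cdot,J_n)&\text{off }J_n.\end{cases}\tag{1.7}$$

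Split $\{1,\dots,N\}$ greedily into intervals on which any two slopes $w_m$ differ by at most $\rho/2$. There are at most $1+4L^2/\rho^2$ intervals. Take one containing $n$, with last index $e$, and note that $m^\pm>e$. Put
$$\psi_m=\max_{|t|\le2}(h_m(t)-w_et),\qquad G=\max_{t\in J_n}(g_n(t)-w_et).$$
The sequence $\psi_m$ is nondecreasing, $\psi_n\ge G$, and $\psi_{n+1}\ge G+\frac12$. The function $g_n(t)-w_et$ has slope at most $\rho/2$ in modulus. Hence (1.7) gives
$$\psi_n\le G+\max_{s\ge0}\big(\tfrac s2+\min(0,\tfrac12-s)\big)=G+\tfrac14,\qquad\psi_{e+1}\le G+\tfrac12+2\beta\rho.$$
Thus $\psi_{n+1}-\psi_n\ge1/4$ and $\psi_{e+1}-\psi_n\le4\beta\rho$. The interval therefore contains at most $16\beta\rho$ of the indices under consideration.

Summing $O(L^2\beta/\rho)$ over $\rho\ge1/(4\beta)$ gives $O(L^2\beta^2)$. Finally, $\sum_\beta\min(L/\beta,L^2\beta^2)=O(L^{4/3})$. □

**Lemma 3.** *For $P=2^s$, $s\ge1$, there is a ladder in one variable with length $P^4$ and size at most $Ks^KP^3$.*

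*Proof.* Let $\{g_n\}$ be a ladder of size $V$ with $\|\xi_n\|\le H$, where $H\ge1$. For an integer $b\ge2$, order the functions
$$G_{l,i,n}(t)=18H(l+i^2-2bit)+g_n(4(bt-i)),\qquad0\le l<b^2,\quad0\le i<b,$$
lexicographically. At $t=(i+t_n/4)/b$, a later function $G_{l',i',n'}$ exceeds $G_{l,i,n}$ by at least
$$18H\big(l'-l+|i'-i|/2\big)-4H-4H|i'-i|.$$
This is at least $1$ unless $(l',i')=(l,i)$. In that case the difference is $g_{n'}(t_n)-g_n(t_n)\ge1$. We thus obtain a ladder that is $b^3$ times longer.

Its coefficient vectors are
$$18H(-2bi,\ l+i^2)+(4bw_n,\ c_n-4iw_n),$$
and have norm $O(Hb^2)$. The first summand consists of $b^2$ runs with monotone coordinates. The second consists of $b^3$ runs of size $O(bV)$. The new size is therefore $O(Hb^3+b^{5/2}V)$.

For $s=1$ take $g_n\equiv n$, $n\le8$. Pass from $\lceil s/2\rceil$ to $s$ with $b=2^{\lfloor s/2\rfloor}\le P^{1/2}$. This produces ladders of length $P^3$ with $H\le k_sP^2$ and $V\le k_sP^{5/2}$, where $k_s=O(k_{\lceil s/2\rceil})$. Hence $k_s\le Ks^K$.

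Finally, concatenate $P$ copies, adding $5Hl$ to the functions of the $l$-th copy. The result is a ladder of size at most $5HP+2\sqrt P\,V$. □

**Lemma 4.** *Let $d\ge3$. Take a ladder of length $N$ and size at most $L$, where $L\ge1$. Put $Z=20dL$ and $\bar a_n=(t_n,1,0)\in\mathbb R^d$. There are points $p_1,\dots,p_N,p_*$ with $Z\le\|p_n\|\le2Z$ and $\|p_*\|=4Z$ that have the following properties, where $F_n=\{v:\langle p_n,v-p_n\rangle\ge0\}$.*

(a) *$\langle\bar a_n,v-p_n\rangle\ge1$ for $v\in\{p_{n+1},\dots,p_N,p_*\}$. For all $m,n$, we have $\langle\bar a_n,p_m\rangle\le0$, and the component of $\bar a_n$ orthogonal to $p_m$ has norm at least $1/2$.*

(b) *$\|p_m\|^2-\|p_n\|^2\ge\max\{6\|p_m-p_n\|^2,\ 12L^2/N\}$ for $n<m$.*

(c) *$p_*\in\operatorname{int}F_n$. If $n<m$, $q\in\partial F_m$ and $\|q-p_m\|\le2\|p_m-p_{m-1}\|$, then $q\in\operatorname{int}F_n$.*

*Proof.* Put $s_n=V(\xi_1,\dots,\xi_n)^2+nL^2/N\le2L^2$. Then $s_m-s_n\ge\|\xi_m-\xi_n\|^2+L^2/N$ for $n<m$. Define
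$$p_n=(w_n,\ c_n-2dL,\ \zeta_n),\qquad p_*=(0,0,4Z),$$
where $\zeta_n>0$ is determined by $\|p_n\|^2=Z^2+12s_n<2Z^2$. The first $d-1$ coordinates of $p_n$ have norm at most $3dL$, so $\zeta_n\ge Z/2$. Also $\langle\bar a_n,p_m\rangle\le\sqrt dL-2dL\le-1$. These facts and the ladder property give (a) and $p_*\in\operatorname{int}F_n$.

Next,
$$|\zeta_m-\zeta_n|\le\frac{12(s_m-s_n)+6dL\sqrt{s_m-s_n}}Z\le\sqrt{s_m-s_n},$$
which proves (b). For (c), put $\Delta=\|p_m\|^2-\|p_n\|^2$. By (b),
$$\langle p_n,q-p_n\rangle=\tfrac12\big(\Delta-\|p_m-p_n\|^2\big)+\langle p_n-p_m,q-p_m\rangle\ge\tfrac5{12}\Delta-\tfrac13\Delta>0.\qquad\square$$

**Lemma 5.** *Let $y_1,\dots,y_N$ be distinct points and suppose that $\|z_i-p\|<\|y_i-p\|$ for all $i$. There is a smooth quasi-nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with $F(T)=\{p\}$ and $Ty_i=z_i$.*

*Proof.* Choose smooth functions $0\le\chi_i\le1$ with $\chi_i(y_i)=1$ and disjoint supports contained in $\{y:\|y-p\|>\|z_i-p\|\}$. Put $Ty=p+\sum_i\chi_i(y)(z_i-p)$. Then $Tp=p$, and $\|Ty-p\|<\|y-p\|$ for $y\ne p$. □

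**Definition 3.** A sequence $x_1,\dots,x_N$ with $\|x_n\|\le R$ is a *one-cut sequence* if there are a closed convex set $C$ and affine functions $\ell_n$ with unit gradients $a_n$ such that $\ell_n(x_n)\le-1$ and $x_n$ is the point of least norm in $C\cap\{\ell_k\ge0\ \ \forall k<n\}$.

Such a sequence is nested with margin $1$. The normalized iterates counted by $S_d(R)$ form a one-cut sequence of radius $2R$. Any run of consecutive terms is again a one-cut sequence, since earlier cuts can be absorbed into $C$. The last two lemmas concern one-cut sequences of radius $R\ge2$.

**Lemma 6.** *For each $m$ there are a set $B_m\subset\{k<m:\ell_k(x_m)=0\}$ with $|B_m|\le d$ and numbers $\mu_{m,k}>0$ such that*
$$\sum_{k\in B_m}\mu_{m,k}\ell_k(x_l)\le\tfrac12(\tau_l-\tau_m)\qquad(1\le l\le N).\tag{1.8}$$
*The terms with $k<l$ are nonnegative.*

*Proof.* Replacing $C$ by the polytope $\operatorname{conv}\{x_1,\dots,x_N\}$ does not change the sequence. The multiplier rule for polyhedra and Carathéodory's theorem for cones give
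$$x_m=\sum_{k\in B_m}\mu_{m,k}a_k+o_m,\qquad\langle o_m,x_l-x_m\rangle\ge0\quad\text{for all }l.$$
Take the inner product with $x_l-x_m$ and use $2\langle x_m,x_l-x_m\rangle\le\tau_l-\tau_m$. □

**Lemma 7.** *Let $I$ be an interval of indices. Suppose that some $m\in I$ are assigned an index $k(m)<m$ such that $\ell_{k(m)}(x_l)\le1/(2d)$ for all $l\in I$ with $l\ge m$. Then $I$ splits into $O(\log R)$ intervals such that each $k(m)$ precedes the interval containing $m$.*

*Proof.* Let $s_1=\min I$. As long as possible, let $s_{i+1}$ be the least $m\in I$ with $k(m)\ge s_i$. The intervals beginning at the $s_i$ have the required property. It remains to count them.

Put $k_i=k(s_{i+1})\in[s_i,s_{i+1})$ for $i=1,\dots,r$, where $r+1$ is the number of intervals. Put $v_i=x_{k_i}-x_{k_r}$ and $\delta=1/(2d)$. For $i<j$ we have $0\le\ell_{k_i}(x_{k_j})\le\delta$. Hence
$$|\langle a_{k_i},v_i\rangle|\ge1,\qquad|\langle a_{k_i},v_j\rangle|\le\delta\qquad(i<j\le r).$$
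Let $\Delta_i$ be the largest absolute determinant of $d$ vectors chosen from $v_i,\dots,v_r$ and $\delta$ times the coordinate vectors. Expand $v_i$ in a basis attaining $\Delta_{i+1}$. Pairing with $a_{k_i}$ shows that some coefficient has modulus at least $1/(d\delta)=2$. Thus $\Delta_i\ge2\Delta_{i+1}$. Since $\Delta_r=\delta^d$ and $\Delta_1\le(2R)^d$, we obtain $r=O(\log R)$. □

## 2 Main Results

**Theorem 2.** *For every $d\ge3$, we have $4/3\le\gamma_d\le2$ and*
$$2-\frac1{\gamma_d}\le\sigma_d\le\gamma_d-\gamma_d\Big(1-\frac1{\gamma_d}\Big)^d.$$
*In particular, $\sigma_d<\gamma_d$.*

*Proof.* **Step 1.** We show that rule (1.1) can follow any ladder:
$$M_d(160d^2L)\ge\Lambda_d(L)\qquad(L\ge1).\tag{2.1}$$
Apply Lemma 4, and put $p_0=\bar a_0=0$. For $1\le n\le N$, let
$$\nu_n=p_n/\|p_n\|,\qquad\varphi_n(v)=\langle\nu_n,v-p_n\rangle,\qquad h_n=-\varphi_n(p_{n-1})>0.$$
Let $q_n$ be the orthogonal projection of $p_{n-1}+\bar a_{n-1}/d$ onto $\partial F_n$. By (a), $\|\bar a_{n-1}\|/d\le\|p_n-p_{n-1}\|$, so (c) applies to $q_n$. Hence there is $\eta>0$ such that $\varphi_n(p_*)\ge2\eta$ for all $n$ and $\varphi_n(q_m)\ge2\eta$ for $n<m$.

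Choose successively $0<\varepsilon_n\le\min(\eta,h_n)$ and put
$$z_n=q_n-\tfrac12\varepsilon_n\nu_n,\qquad u_n=q_n+\tfrac12\varepsilon_n\nu_n.$$
Take each $\varepsilon_m$ so small that $\varepsilon_m(\eta-\varphi_m(u_n))<\varepsilon_n\eta/2$ for all $n<m$. Define
$$\psi=\max\Big\{0,\ \max_n\varepsilon_n(\eta-\varphi_n)\Big\},\qquad f(x,y)=\psi(y)-\psi(x).$$
At $u_n$, the $n$-th affine piece is at least $\varepsilon_n\eta/2$. The earlier pieces are negative there, and the later ones are smaller than $\varepsilon_n\eta/2$. Thus $\nabla\psi(u_n)=z_n-u_n$, so the equilibrium step with $r_n=1$ sends $z_n$ to $u_n$. Also $\psi(p_*)=0$, so $p_*\in EP(f)$.

We have $z_n-p_{n-1}=\bar a_{n-1}/d+s\nu_n$ with $s>0$. Let $v\in\{p_n,\dots,p_N,p_*\}$. By (a) and (c),
$$0<\|z_n-p_{n-1}\|^2\le\|\bar a_{n-1}\|^2/d^2+sh_n\le\langle z_n-p_{n-1},v-p_{n-1}\rangle.$$
Consequently,
$$\|v-z_n\|<\|v-p_{n-1}\|.\tag{2.2}$$
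Lemma 5 provides $T$ with $Tp_{n-1}=z_n$ and $F(T)=\{p_*\}$.

Take $C=\mathbb R^d$, $A=0$ and $x_0=0$. If $x_n=p_{n-1}$, rule (1.1) adds $F_n$ and the half-space $\|v-z_n\|\le\|v-p_{n-1}\|$. By (c) and (2.2), both contain $p_n,\dots,p_N$. Since $p_n$ is the point of least norm in $F_n$, induction gives $x_{n+1}=p_n$.

Finally, $\|x_1-u_1\|\ge Z$, and $\|x_n-u_n\|\ge1/(2d)$ for $2\le n\le N$ by (a). Since $\operatorname{dist}(x_0,\Omega)=80dL$, this proves (2.1).

By (2.1) and Lemma 1, $\gamma_d=\limsup\log\Lambda_d(L)/\log L$. Lemma 3 and $\Lambda_3\le\Lambda_d$ give $\gamma_d\ge4/3$, and $\gamma_d\le2$ was noted above. Fix $q>\gamma_d$. By Lemma 1 and scaling, a nested sequence with radius $R$ and margin $D\le2R$ has length at most
$$K_q(R/D)^q,\tag{2.3}$$
where $K_q$ depends only on $q$ and $d$.

**Step 2.** We prove the upper bound for $\sigma_d$. In this step, constants may depend on $q$.

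Take a one-cut sequence of radius $R$. For an interval of indices $I=[s,e]$, put
$$D(I)=\max\Big\{1,\ \max_{s\le k<e}\big(-\ell_k(x_s)\big)\Big\}\le2R.$$
Let $s<m\le e$ and apply (1.8) with $l=s$. The terms with $k<s$ are nonnegative. Hence there is $k(m)\in B_m\cap[s,m)$ with
$$\mu_{m,k(m)}\ge\frac{\tau_m-\tau_s}{2d\,D(I)}.\tag{2.4}$$
For $l\ge m$, another application of (1.8) gives
$$\ell_{k(m)}(x_l)\le d\,D(I)\,\frac{\tau_l-\tau_m}{\tau_m-\tau_s}.\tag{2.5}$$

Make $\{s\}$ a separate interval. Divide the rest of $I$ according to the dyadic $\eta\in[1,R^2]$ with $\eta\le\tau_m-\tau_s<2\eta$. Divide each part into $O(D(I))$ intervals on which $\tau$ varies by at most $\eta/(2d^2D(I))$. By (2.5), Lemma 7 applies to each of these. In this way $I$ is split into $\lesssim D(I)$ intervals, and for every $m>s$ some element of $B_m\cap I$ precedes the new interval containing $m$.

Start from $\{1,\dots,N\}$ and perform this refinement $d$ times. Suppose that $m$ is not the first index of its final interval. Then it was not first at any earlier stage, so $d$ distinct elements of $B_m$ precede the final interval. By (2.4), a further element of $B_m$ lies in that interval. This contradicts $|B_m|\le d$. Hence all final intervals are singletons.

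Let $N_i$ be the number of intervals after $i$ refinements, so $N_0=1$ and $N_d=N$. At a given stage, consider the intervals with $D\le D(I)<2D$, where $D\ge1$ is dyadic. Their first points form a nested sequence with margin $D$. Indeed, a cut from $I$ is violated by at least $D$ at the first point of $I$, and is satisfied by all points of later intervals. By (2.3), the sum of $D(I)$ over these intervals is at most
$$2D\min\{N_i,\ K_q(R/D)^q\}\le2K_q^{1/q}R\,N_i^{1-1/q}.$$
Therefore $N_{i+1}\lesssim RN_i^{1-1/q}$, and so
$$N\lesssim R^{\,q(1-(1-1/q)^d)}.$$
Letting $q\downarrow\gamma_d$ gives the upper bound.

**Step 3.** We show that a ladder of length $N$ and size at most $L$, where $L\ge1$, yields
$$S_d(KN)\ge2N^2/L.\tag{2.6}$$
Apply Lemma 4, and put $\delta=L/(8dN)$ and $J=\lfloor2N/L\rfloor$. Then $J\delta\le1/(4d)$. Let $a_n^\perp$ be the component of $\bar a_n$ orthogonal to $p_n$. For $0\le j\le J$, define
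$$q_{n,j}=p_n+j\delta\,\frac{a_n^\perp}{\|a_n^\perp\|^2},\qquad H_{n,j}=\{v:\langle\bar a_n,v-p_n\rangle\ge j\delta\}.$$
Starting from $\mathbb R^d$, add the half-spaces in the order
$$F_1,H_{1,1},\dots,H_{1,J},\ F_2,H_{2,1},\dots,H_{N,J}.$$
We claim that the successive projections of $0$ are $0,q_{1,0},q_{1,1},\dots,q_{N,J}$.

The point $q_{n,0}=p_n$ has least norm in $F_n$. For $j\ge1$, the point $q_{n,j}$ lies on the boundaries of $F_n$ and $H_{n,j}$. It is a nonnegative combination of $p_n$ and $\bar a_n$, because $\langle\bar a_n,p_n\rangle\le0$. Hence it has least norm in $F_n\cap H_{n,j}$.

We have $\|q_{n,j}-p_n\|\le1/(2d)$, whereas distinct $p_i$ are at least $1/\sqrt d$ apart. Thus $q_{n,j}$ lies in the earlier $F_i$ by (c). It lies in the $H_{i,j'}$ with $i<n$, since $\langle\bar a_i,q_{n,j}-p_i\rangle\ge1/2$ by (a). It clearly lies in $H_{n,j'}$ for $j'\le j$. This proves the claim.

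The distance from $q_{n,j-1}$ to $H_{n,j}$ is at least $\delta/\sqrt d$, and the distance from $0$ to $F_1$ is at least $Z$. By (b),
$$\operatorname{dist}(q_{n,J},F_{n+1})\ge\frac{\|p_{n+1}\|^2-\|q_{n,J}\|^2}{2\|p_{n+1}\|}\ge\frac{10L^2/N}{4Z}=\delta.$$
The point $p_*$ is interior to all these half-spaces. By Lemma 5, there is $T$ with $F(T)=\{p_*\}$ that reflects each iterate in the boundary of the next half-space.

With $A=0$ and $f=0$, rule (1.2) reproduces this sequence. It makes $N(J+1)\ge2N^2/L$ steps with residual at least $2\delta/\sqrt d$. Since $\|p_*\|/\delta=O(N)$, we obtain (2.6). Ladders with $L\to\infty$ and $\log N/\log L\to\gamma_d$ now give $\sigma_d\ge2-1/\gamma_d$. □

In dimension three, the lower bound in Theorem 2 is exact.

**Theorem 3.** *For $R\ge2$,*
$$R^{5/4}\lesssim S_3(R)\lesssim R^{5/4},\qquad\text{whereas}\qquad R^{4/3}\lesssim M_3(R)\lesssim R^{4/3}.$$

*Proof.* The estimates for $M_3$ follow from Lemmas 1–3 and (2.1). The lower bound for $S_3$ follows from Lemma 3 and (2.6). Here we use that both counts are nondecreasing in $R$.

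It remains to bound the length of a one-cut sequence in $\mathbb R^3$. By passing to dyadic shells, we may assume that $R/2\le\|x_n\|\le R$.

**Step 1.** We divide the sequence into phases on which all large multipliers belong to earlier cuts.

Call $k\in B_m$ *heavy* if $\mu_{m,k}\ge R/200$. Let $k(m)$ be the last heavy index, if there is one. Divide the indices into $O(R)$ intervals on which $\tau$ varies by at most $R/600$. By (1.8), Lemma 7 applies to each. We call the resulting intervals *phases*. There are $\lesssim R$ of them.

For $m$ in a phase $I$, put
$$e_m=\sum_{k\in B_m\cap I}\mu_{m,k}a_k.$$
No index in this sum is heavy, so $\|e_m\|\le3R/200$. By (1.8), $\langle e_m,x_l-x_m\rangle\le(\tau_l-\tau_m)/2$ for all $l\in I$. This inner product is nonnegative when $l\ge m$.

It suffices to count one class from Lemma 1. From now on all indices belong to this class, and phases are intersected with it. Put $E_m=\pi_me_m$. Since $1/4\le\omega_l\le1$, (1.4) gives, within a phase,
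$$\langle E_m,X_m-X_l\rangle\ge\tfrac13(\tau_m-\tau_l)\qquad(l<m),\tag{2.7}$$
$$-\tfrac16(\tau_l-\tau_m)\le\langle E_m,X_l-X_m\rangle\le3(\tau_l-\tau_m)\qquad(l\ge m).\tag{2.8}$$

**Step 2.** Let $Y$ be a subset of a phase and let $1\le D=O(R)$. We show that
$$|\langle b_m,X_l-X_m\rangle|\le D\ \ \text{for all }m,l\in Y\quad\Longrightarrow\quad|Y|\lesssim D.\tag{2.9}$$
Let $s=\min Y$. It suffices to bound each nonempty set $Y_\eta=\{m\in Y:\eta\le\tau_m-\tau_s<2\eta\}$, where $\eta\in[1,R^2]$ is dyadic. Put $v=X_{\max Y_\eta}-X_s$. For $m\in Y_\eta$, (2.7), (2.8) and the hypothesis give
$$\langle E_m,v\rangle\ge\eta/6,\qquad|\langle b_m,v\rangle|\le2D.$$
These vectors lie in a plane. If $v^\perp$ is a unit normal to $v$, we may therefore write
$$b_m=\kappa_mE_m+\chi_mv^\perp,\qquad|\kappa_m|\le12D/\eta,\quad|\chi_m|=O(R^2).$$

Let $m<l$ in $Y_\eta$. By (1.5), $\langle b_m,X_l-X_m\rangle\ge1/2$. Together with (2.8), this yields
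$$\tfrac12-36D(\tau_l-\tau_m)/\eta\le\chi_m\langle v^\perp,X_l-X_m\rangle\le37D.\tag{2.10}$$
If $|\chi_m|\le1/(12R)$, the middle term is at most $1/4$. Then $\tau_l-\tau_m\ge\eta/(144D)$, so there are $O(D)$ such indices.

Divide the others into $O(\log R)$ groups on which $\chi_m/\chi\in(1/2,1]$ for a fixed signed dyadic number $\chi$. On each group, consider
$$\chi\langle v^\perp,X_m\rangle+72D\tau_m/\eta.$$
By (2.10), this quantity increases by at least $1/2$ from one index to the next, and by at most $146D$ in total. Each group therefore has $O(D)$ elements, which proves (2.9).

**Step 3.** We sum over the phases.

Use the ladder $g_m(t)=w_mt+c_m$ of Lemma 1. Append a constant function of order $R$, large enough to preserve the ladder property. For a nonempty phase $I$, put $\varphi_I=\min_{m\in I}g_m$, and let $h_I$ be the minimum of all functions after $I$. Both are concave. Since $\min(h_I,\varphi_I)$ is the function $h$ of the preceding phase, the numbers
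$$G(I)=\int_{-1}^1(h_I-\varphi_I)_+\,dt$$
telescope, and $\sum_IG(I)=O(R)$.

For $m\in I$, put $D_m=1+g_m(t_m)-\varphi_I(t_m)$, so that $1\le D_m=O(R)$. Fix a dyadic $D\ge1$. It suffices to count the indices with $D\le D_m<2D$. They satisfy
$$g_l(t_m)-g_m(t_m)\ge\varphi_I(t_m)-g_m(t_m)\ge-2D\qquad(l\in I).\tag{2.11}$$

Let $Q$ be the number of phases containing such an index $m$. From each of them choose a function attaining $\varphi_I(t_m)$. All functions of later phases exceed it by at least $D$ at $t_m$. The chosen functions, divided by $D$, therefore form a ladder. Lemma 2 gives $Q=O((R/D)^{4/3})$. Since also $Q\lesssim R$,
$$DQ=O(RQ^{1/4})\lesssim R^{5/4}.\tag{2.12}$$

Put $\delta=R^{-1/4}$ and $\rho=D/\delta$. For each phase, place the pairs $(t_m,w_m)$ in a grid with columns of width $\delta$ and rows of height $\rho$. For $m,l$ in one box,
$$(g_l-g_m)(t_m)+(g_m-g_l)(t_l)=(w_l-w_m)(t_m-t_l)\le D.$$
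By (2.11), $|(g_l-g_m)(t_m)|\le3D$. By (1.6), $|\langle b_m,X_l-X_m\rangle|\le4D$. Thus each box contains $\lesssim D$ indices, by (2.9).

In each row, call the two leftmost and the two rightmost occupied boxes *outer*. Call the other occupied boxes *inner*. The slopes $w_m$ vary by $O(\sqrt R)$ in a phase, so $O(1+R^{1/4}/D)$ rows are occupied. By (2.12), the number of indices in the outer boxes of all phases is
$$\lesssim Q(D+R^{1/4})\lesssim R^{5/4}.$$

Now let $m$ lie in an inner box. Its row contains indices $n,n'$ with $t_{n'}\le t_m-\delta$ and $t_n\ge t_m+\delta$. For $k\in\{n,n'\}$, (2.11) gives
$$(g_k-g_m)(t_k)\ge-3\rho|t_k-t_m|,\qquad(\varphi_I-g_m)(t_k)\ge-5\rho|t_k-t_m|.$$
Also $h_I(t_k)\ge g_k(t_k)+1$ for every $k\in I$. By concavity,
$$(h_I-g_m)(t)\ge1-3\rho|t-t_m|,\qquad-7D\le(\varphi_I-g_m)(t)\le0\qquad(|t-t_m|\le\delta).\tag{2.13}$$

If two indices from inner boxes share a column, (2.13) shows that their functions differ by at most $7D$ throughout that column. Their slopes then differ by at most $14\rho$. Hence each column contains $O(1)$ inner boxes.

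Furthermore, (2.13) and concavity give
$$(\varphi_I-g_m)(t)\le1-D_m+7\rho(t-t_m)\qquad(t\ge t_m).$$
It follows that $h_I-\varphi_I\ge D/2$ on $[t_m,t_m+\delta/20]\subset[-1,1]$. Choosing one such interval for each inner box gives a family with bounded overlap. The phase therefore has $O(G(I)/(D\delta))$ inner boxes. The number of indices in the inner boxes of all phases is thus
$$\lesssim\delta^{-1}\sum_IG(I)=O(R^{5/4}).$$
This completes the proof. □

*Remark 1.* The difference between the two rules enters through Lemma 7. Under (1.2), every stored inequality was violated by at least $\varepsilon/2$ when it was added. Under (1.1), an arbitrarily short intermediate step also contributes an inequality. In Step 1 of the proof of Theorem 2, these inequalities determine every projection and steer the iterates along a slow route.

*Remark 2.* One may prefer the residual $\max\{\|x_n-y_n\|,\|x_n-z_n\|,\|x_n-u_n\|\}$, which controls all three steps. Theorems 2 and 3 hold for this residual, with the same proofs, if $u_n$ in (1.2) is replaced by whichever of $y_n,z_n,u_n$ is farthest from $x_n$.

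The upper bounds for (1.2) hold for all admissible data. We can therefore compare the two rules on the same problem.

**Corollary 1.** *For every $R\ge2$, there are admissible data in $\mathbb R^3$ and $\varepsilon>0$, with $\operatorname{dist}(x_0,\Omega)\le R\varepsilon$, on which rule (1.1) needs $\gtrsim R^{4/3}$ steps to reach $\|x_n-u_n\|<\varepsilon$, while rule (1.2) needs $\lesssim R^{5/4}$ steps.*

Taking $A=0$ and $f=0$ gives the rate of the basic shrinking projection method.

**Corollary 2.** *Let $C\subset\mathbb R^3$ be closed and convex, and let $T:C\to C$ be closed and quasi-nonexpansive. Put $C_1=C$, $x_n=P_{C_n}x_0$ and $C_{n+1}=\{v\in C_n:\|v-Tx_n\|\le\|v-x_n\|\}$. Then, with an absolute constant $K$,*
$$\min_{k\le n}\|x_k-Tx_k\|\le K\operatorname{dist}(x_0,F(T))\,\frac{(\log n)^K}{n^{4/5}}\qquad(n\ge2).$$
*No such uniform bound holds with an exponent larger than $4/5$, even for smooth $T$ on $\mathbb R^3$.*

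*Proof.* Invert the upper bound for $S_3$. The examples proving (2.6) have $A=0$ and $f=0$, and so give the last assertion. □

*Remark 3.* The examples above depend on the accuracy. Their mappings are smooth and quasi-nonexpansive, but are not claimed to be nonexpansive. We have not determined $\sigma_d$ for $d\ge4$, or whether the separation persists for nonexpansive $T$ or for non-Euclidean norms.
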